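# Ordered Binary Decision Diagrams with Implied Literals: A Short Proof of Uniqueness and Succinctness

Claude

*Autonomous unpublished manuscript*

**Abstract**: Lai, Liu and Wang labelled the nodes of ordered binary decision diagrams with implied literals. This gives the language OBDD-$L$ and its reduced subsets ROBDD-$i$ ($0\le i\le\infty$). Their main result is that, over a fixed variable order, every formula has exactly one ROBDD-$i$, and that ROBDD-$\infty$ is the most succinct subset. More precisely, an OBDD-$L$ in which $n$ nodes have two non-False children can be turned in polytime into the equivalent ROBDD-$\infty$, which has at most $2n+1$ nodes. We give a short, self-contained proof. It rests on one observation: conjoining a satisfiable formula with literals on fresh variables changes only the root label of its ROBDD-$\infty$. We also give direct proofs that the hierarchy is strict over a common order and that the seven queries established by those authors are tractable.

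## 1 Introduction

A knowledge compilation language is judged by the size of its sentences and by the queries it answers in polytime [1]. The reduced ordered binary decision diagram (ROBDD) [2] answers many queries and is unique for a given variable order, but it can be large. One cause is that a variable whose value is already forced must be remembered until its turn comes in the order. Lai, Liu and Wang [3] proposed recording such literals immediately, in node labels. They proved that the resulting diagrams remain unique, and that recording all implied literals is the most succinct choice.

Their succinctness proof has two stages. The first builds an unreduced diagram, and an induction checks that it is equivalent to the input, introduces no variables, repeats no label variable, respects the order and has maximal labels. The second reduces this diagram by another algorithm, which has its own proof. The closest later work is by Lai, Liu and Yin [4], who treat general conjunctive decompositions. Their argument uses the uniqueness of finest decompositions and a one-pass algorithm, Decompose, with four subroutines. It covers ROBDD-0 and ROBDD-$\infty$, but not the intermediate ROBDD-$i$. These comparisons refer to the arXiv texts of [3, 4]; we have not checked the proofs in the journal versions.

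We check the defining conditions of the language only once, for an explicitly defined diagram $D_i(f)$. The transformation is then a calculation with $D_\infty$, with no intermediate diagram, reduction stage or decomposition theory. Over any fixed variable order, we prove the following:

1. For every formula $f$ and every $0\le i\le\infty$, $D_i(f)$ is the only ROBDD-$i$ of $f$ (Proposition 2).

2. Two identities for $D_\infty$ give both the polytime transformation and the bound $2n+1$ (Propositions 3 and 4). The input need not satisfy the condition of [3] that a label consists of the *first* implied literals. For $i<j$, an ROBDD-$i$ can be exponentially larger than the equivalent ROBDD-$j$ over the same order (Proposition 5).

3. The queries **CO**, **VA**, **CE**, **IM**, **CT**, **ME** and, for diagrams over the same order, **EQ** take polytime (Proposition 6).

The theorem is that of [3], and the ingredients have precedents. The recursion defining $D_i$ underlies the algorithm Build of [3]. The uniqueness argument follows Bryant [2], and describing nodes by subfunctions is classical [5]. Our algorithm is essentially Decompose restricted to literal factors. Moving the common part of outgoing labels towards the root is familiar from transducer minimization [6, 7] and from edge-labelled decision diagrams [8, 9]. Thibault and Ghorbal [10] use a related bottom-up constructor, which extracts special variables at the front of the order. Our contribution is the shorter proof, which assumes no result from these papers.

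## 2 Decision Diagrams with Implied Literals and Their Uniqueness

Fix a finite, linearly ordered set X of variables. We identify equivalent formulas, so $f=g$ means that $f$ and $g$ have the same models. A *term* is a set of literals on distinct variables, read as a conjunction. We write $f|T$ for the result of fixing the variables of a term $T$ as $T$ prescribes. A formula $f$ *depends* on $x$ if $f|\neg x\ne f|x$. Put

$$g\diamond_x h=(\neg x\wedge g)\vee(x\wedge h).$$

A non-constant $f$ has exactly one expression $f=g\diamond_x h$ in which $g\neq h$ and both depend only on variables after $x$. Indeed, $x$ must be the first variable on which $f$ depends, and then $g=f|\neg x$ and $h=f|x$. We call this expression the *split* of $f$.

For satisfiable $f$, let $I(f)$ be the set of literals that hold in all its models. This is a term, and $f$ depends on each of its variables. For every $T\subseteq I(f)$ we have $f=T\wedge(f|T)$. Let $I_i(f)$ consist of the first $\min(i,|I(f)|)$ literals of $I(f)$ in the variable order. For satisfiable $g$ and $h$,

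$$I(T\wedge g)=T\cup I(g)\qquad\text{if $g$ depends on no variable of the term $T$},\tag{1}$$

$$I(g\diamond_x h)=I(g)\cap I(h)\qquad\text{if neither $g$ nor $h$ depends on $x$}.\tag{2}$$

For (1), the models of $T\wedge g$ are the models of $g$ with the variables of $T$ overwritten. In particular, $T\wedge g$ is satisfiable. For (2), a disjunction implies a literal iff both disjuncts do, so by (1) the left side is $(\{\neg x\}\cup I(g))\cap(\{x\}\cup I(h))$. Neither $I(g)$ nor $I(h)$ mentions $x$.

We now recall the languages of [3].

**Definition 1.** A *BDD-$L$* is a rooted directed acyclic graph in which each node $v$ represents a formula $\phi(v)$ and is of one of three kinds:

- the False node $\bot$, with $\phi(v)=\mathit{false}$;
- a True node $\langle L\rangle$, with $\phi(v)=L$;
- a non-terminal node $\langle x,u,w,L\rangle$ with low child $u$ and high child $w$, not both False, with $\phi(v)=L\wedge(\phi(u)\diamond_x\phi(w))$.

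The *label* $L=L(v)$ is a term. At a non-terminal node, its variables differ from $x$ and occur in no proper descendant. The diagram represents the formula of its root.

**Definition 2.** For a True node $v$, put $L_\infty(v)=L(v)$. For $v=\langle x,u,w,L\rangle$, put

$$L_\infty(v)=\begin{cases}L\cup\{\neg x\}\cup L_\infty(u)&\text{if }w=\bot,\\ L\cup\{x\}\cup L_\infty(w)&\text{if }u=\bot,\\ L\cup(L_\infty(u)\cap L_\infty(w))&\text{otherwise.}\end{cases}$$

**Definition 3.** We call a BDD-$L$ *weakly ordered* if the variable tested at each non-terminal node precedes all variables of its children, whether tested or in a label. It is an *OBDD-$L$* if, in addition, each $L(v)$ is an initial segment of $L_\infty(v)$ in the variable order. An OBDD-$L$ is an *OBDD-$i$* if each $L(v)$ has $\min(i,|L_\infty(v)|)$ literals. An *ROBDD-$i$* is an OBDD-$i$ that is *reduced*: no two nodes have the same components, and no node has two equal children.

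In a weakly ordered diagram, the formulas of the children of $\langle x,u,w,L\rangle$ depend only on variables that come after $x$ and do not occur in $L$. We use this throughout.

**Proposition 1.** For every non-False node $v$ of a weakly ordered BDD-$L$, $\phi(v)$ is satisfiable and $L_\infty(v)=I(\phi(v))$. Hence the diagram is an OBDD-$i$ iff $L(v)=I_i(\phi(v))$ for all such $v$.

**Proof.** Use induction from the leaves, where the claim is clear. The first two cases of Definition 2 are (1) with $T=L\cup\{\neg x\}$ and $T=L\cup\{x\}$. The third is (2) followed by (1) with $T=L$. ■

In a reduced diagram, distinct nodes unfold to distinct nested tuples, by induction on height. We therefore identify a reduced diagram, up to isomorphism, with the nested tuple at its root. Its nodes are the distinct subtuples.

**Definition 4.** Put $D_i(\mathit{false})=\bot$. For satisfiable $f$, let $L=I_i(f)$, call $f|L$ the *remainder* of $f$, and put

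$$D_i(f)=\begin{cases}\langle L\rangle&\text{if the remainder is }\mathit{true},\\ \langle x,D_i(g),D_i(h),L\rangle&\text{if the remainder has the split }g\diamond_x h.\end{cases}$$

The recursion ends because $g$ and $h$ depend on fewer variables than $f$.

**Proposition 2.** For every formula $f$ and every $0\le i\le\infty$, there is exactly one ROBDD-$i$ representing $f$ over the fixed order, namely $D_i(f)$.

**Proof.** By induction, $D_i(f)$ represents $f$ and mentions only variables on which $f$ depends. So $D_i(g)$ and $D_i(h)$ mention only variables after $x$ and outside $L$. They are distinct, hence not both False, because $g\ne h$. By Proposition 1, $D_i(f)$ is an ROBDD-$i$.

Conversely, we show by induction that $v=D_i(\phi(v))$ at every node of an ROBDD-$i$. The label is correct by Proposition 1, so only the case $v=\langle x,u,w,L\rangle$ needs an argument. The children $u=D_i(\phi(u))$ and $w=D_i(\phi(w))$ are distinct, so $\phi(u)\ne\phi(w)$. Thus $\phi(u)\diamond_x\phi(w)$ is the split of the remainder $\phi(v)|L$, and Definition 4 gives $D_i(\phi(v))=v$. ■

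## 3 On the Succinctness of ROBDD-∞

Write $D=D_\infty$. For a non-False node $a$, let $a+T$ and $a-T$ be copies of $a$ with the labels $L(a)\cup T$ and $L(a)\setminus T$. A copy has the same variable and the same children as $a$, if $a$ has any.

**Proposition 3.** Let $g$ and $h$ be satisfiable.

(A) If $g$ depends on no variable of the term $T$, then

$$D(T\wedge g)=D(g)+T.$$

(B) If $g\neq h$, both depend only on variables after $x$, and $C=I(g)\cap I(h)$, then

$$D(g\diamond_x h)=\langle x,\;D(g)-C,\;D(h)-C,\;C\rangle.$$

**Proof.** (A) By (1), the label is $T\cup I(g)$. The remainder is therefore $g|I(g)$, the same as for $g$.

(B) By (2), the label is $C$, so the remainder is $(g|C)\diamond_x(h|C)$. Since $g=C\wedge(g|C)$ and $h=C\wedge(h|C)$ differ, so do $g|C$ and $h|C$. This expression is therefore the split, and the children are $D(g|C)$ and $D(h|C)$. By (A), $D(g)=D(g|C)+C$. As $D(g|C)$ mentions no variable of $C$, it equals $D(g)-C$. The same holds for $h$. ■

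Figure 1 evaluates these identities. The value of Canon is computed once for each input node and cached. All output nodes, including relabelled copies, are kept in one table without repetition, with children stored as pointers. The test $a=b$ thus compares two pointers.

```
procedure Canon(v)
1:  if v is terminal then return v
2:  let v = ⟨x, u, w, L⟩;  a ← Canon(u);  b ← Canon(w)
3:  if b = ⊥ then return a + (L ∪ {¬x})
4:  if a = ⊥ then return b + (L ∪ {x})
5:  if a = b then return a + L
6:  C ← L(a) ∩ L(b);  return ⟨x, a − C, b − C, L ∪ C⟩
```

Figure 1. The algorithm Canon

**Proposition 4.** Suppose that a weakly ordered BDD-$L$ has $n$ non-terminal nodes with two non-False children. Then Canon transforms it in polytime into the equivalent ROBDD-$\infty$ over the same order, and the result has at most $2n+1$ nodes. In particular, ROBDD-$\infty$ is at least as succinct as every subset of OBDD-$L$.

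**Proof.** We claim that $\mathrm{Canon}(v)=D(\phi(v))$. This is clear for terminal nodes. Otherwise put $g=\phi(u)$ and $h=\phi(w)$, so that $a=D(g)$ and $b=D(h)$ by induction. By Proposition 1, $g$ and $h$ are not both *false*. Lines 3, 4 and 5 handle the cases $h=\mathit{false}$, $g=\mathit{false}$ and $g=h$. In these cases $\phi(v)$ is, respectively,

$$L\wedge\neg x\wedge g,\qquad L\wedge x\wedge h,\qquad L\wedge g,$$

and (A) gives the claim. Line 6 is (B) followed by (A) with $T=L$. By Proposition 2, the output is the required ROBDD-$\infty$.

Relabelling a node creates no new pair of children. So the children of every non-terminal node in the table are one of the pairs $(a-C,\,b-C)$ formed on Line 6. That line runs at most $n$ times. Every output node other than the root belongs to such a pair, which gives the bound $2n+1$.

Let the input have $N$ nodes and $m$ variables. Each input node causes a constant number of operations on sets of at most $m$ literals, and at most three table look-ups and insertions. The table has at most $3N$ entries, so the time is polynomial. ■

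**Example 1.** Over $x<y<z$, let $p=\langle z,\bot,\langle\varnothing\rangle,\varnothing\rangle$, $u=\langle y,p,\bot,\varnothing\rangle$ and $w=\langle y,p,\langle\{z\}\rangle,\varnothing\rangle$, and take the root $\langle x,u,w,\varnothing\rangle$. Line 4 sends $p$ to $\langle\{z\}\rangle$, Line 3 sends $u$ to $\langle\{\neg y,z\}\rangle$, and Line 5 sends $w$ to $\langle\{z\}\rangle$. At the root, Line 6 finds $C=\{z\}$ and returns $\langle x,\langle\{\neg y\}\rangle,\langle\varnothing\rangle,\{z\}\rangle$, the ROBDD-$\infty$ of $z\wedge(x\vee\neg y)$.

This completes the proof of the main result. Identity (A) fails for finite $i$, because the label may have no room for $T$. The literals left over separate the languages. We use the formulas of [3], with an order that makes the lower bound easy to read off.

**Proposition 5.** Let $0\le i<j\le\infty$ and $n\ge1$. There is a formula on $(i+2)n$ variables whose ROBDD-$j$ has $2n+1$ nodes, while its ROBDD-$i$ over the same order has at least $2^n$ nodes.

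**Proof.** Name the variables in increasing order $x_1,\dots,x_n$, followed by $y_{t,k}$ ($0\le t\le i$, $1\le k\le n$) in lexicographic order of $(t,k)$. Put

$$F_k=\bigwedge_{r=k}^{n}\ \bigwedge_{t=0}^{i}(x_r\leftrightarrow y_{t,r}),\qquad F_{n+1}=\mathit{true}.$$

The all-false and all-true assignments satisfy $F_k$, so $I(F_k)=\varnothing$. Let $Y_k^b$ be the term giving $y_{0,k},\dots,y_{i,k}$ the value $b\in\{0,1\}$. For $k\le n$, the split of $F_k$ is $(Y_k^0\wedge F_{k+1})\diamond_{x_k}(Y_k^1\wedge F_{k+1})$.

In $D_j(F_1)$, each $Y_k^b$ fits into a label. The nodes therefore represent $F_1$ and the $2n$ formulas $Y_k^b\wedge F_{k+1}$.

In $D_i(F_1)$, follow the branches $b_1,\dots,b_k$ from the root. By induction on $k\ge1$, the label reached consists of the first $i$ literals of $Y_k^{b_k}$, and the remainder is $F_{k+1}\wedge\bigwedge_{r\le k}(y_{i,r}=b_r)$. For the step, this remainder splits on $x_{k+1}$ when $k<n$, and the $i$ new literals with $t<i$ precede all literals with $t=i$. At $k=n$ we obtain $2^n$ different remainders, hence $2^n$ different nodes. ■

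## 4 The Queries of ROBDD-∞

We consider consistency (**CO**), validity (**VA**), clausal entailment (**CE**), implicant checking (**IM**), equivalence (**EQ**), model counting (**CT**) and model enumeration (**ME**). A language satisfies a query if the query can be answered in time polynomial in the input or, for **ME**, in the input and the output [1]. All but **EQ** follow from the usual bottom-up counting argument, as in [11].

**Proposition 6.** Weakly ordered BDD-$L$ over a fixed order, and hence OBDD-$L$ and ROBDD-$\infty$ over that order, satisfy **CO**, **VA**, **CE**, **IM**, **EQ**, **CT** and **ME**.

**Proof.** For **EQ**, run Canon on both diagrams with a shared table and compare the results.

For a term $T$, let $p_T$ denote probability when the variables of $T$ are fixed by $T$ and the others are independent and uniform. A literal has probability $0$, $1/2$ or $1$, and the probability of a term is the product over its literals. At $v=\langle x,u,w,L\rangle$, independence gives

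$$p_T(\phi(v))=p_T(L)\,\big(p_T(\neg x)\,p_T(\phi(u))+p_T(x)\,p_T(\phi(w))\big).$$

If the diagram mentions $m$ variables, these probabilities are multiples of $2^{-m}$. So $p_T(f)$ can be computed exactly in polytime for the represented formula $f$.

The number of models over X is $2^{|\mathrm X|}p_\varnothing(f)$. Moreover, $f$ is consistent iff $p_\varnothing(f)>0$ and valid iff $p_\varnothing(f)=1$. The term $T$ implies $f$ iff $p_T(f)=1$, and $f$ implies the clause $\neg T$ iff $p_T(f)=0$. Queries containing complementary literals are trivial. To enumerate the models, extend $T$ one variable at a time and abandon a branch when $p_T(f)=0$. After the initial test, this takes at most $2|\mathrm X|$ evaluations per model. ■

Sentential entailment was left open in [3]. According to [4], it is coNP-complete for ROBDD-$\infty$.

## 5 Conclusions

Over a fixed order, every node of an ROBDD-$i$ is determined by the formula it represents, and this gives uniqueness. For $i=\infty$, conjoining literals on fresh variables changes only the label of that node. Consequently, an input node with a False child requires only a relabelling, and any other input node contributes at most one pair of children. This yields both the polytime transformation and the bound $2n+1$ of Lai, Liu and Wang.
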